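# Finitely Supported Multipliers for Almost Every Perturbation of an Infinite Program: A Volume Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite programs in separable Hilbert space, with $C^1$ data and a compact index set, are studied under linear perturbation of the objective function. The constraint gradients are assumed to lie locally in multiples of a compact symmetric convex set $U$, and the curvature of the constraints is assumed to be locally bounded above by multiples of a trace class operator. It is shown that, for every such program and almost every perturbation, finitely many multipliers suffice at each local solution that admits a multiplier measure, if and only if $U$ satisfies a volume condition on its finite-dimensional sections. When the condition fails, a convex program with affine constraints provides a counterexample. For ellipsoids the condition is nuclearity. For the gradients of functionals bounded in the supremum norm on $H^s([0,1]^d)$, it is $s>d$.

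**Key words:** Lagrange multiplier theory, infinite programming, prevalence, theorems of the alternative.

## 1 Introduction

In 1948, John [9] showed that the necessity conditions for a problem with $n$ variables and a compact family of constraints need involve only $n+1$ of the constraints. His argument rests on Carathéodory's theorem and is unavailable in Hilbert space. Tapia and Trosset [16] therefore retained all of the constraints and replaced the multiplier vector with a measure on the index set. Their motivating question was how far multiplier theory depends on having finitely many variables and finitely many constraints.

Measures are certainly needed for some problems. One may still ask whether those problems are typical. In finite programming, such questions are answered by adding a linear term to the objective function and discarding a null set of coefficients, as in Spingarn and Rockafellar [14] and Drusvyatskiy and Lewis [4]. In Hilbert space, the corresponding null sets are those of Christensen [3] and of Hunt, Sauer, and Yorke [8]. Our objective is to determine exactly which sets of constraint gradients allow a reduction to finitely many multipliers for almost every perturbation.

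The answer is geometric. Let $U$ be a compact symmetric convex set that contains the gradients. Suppose that, in each finite-dimensional subspace $E$ of the span of $U$, some convex body $L$ in the unit ball satisfies
$$\operatorname{vol}\big(L+(U\cap E)\big)\le C\operatorname{vol}(L),$$
with $C$ independent of $E$. Then, for almost every perturbation, the binding gradients span a finite-dimensional space at every local solution that admits a multiplier. Strict complementarity holds as well. We require $C^1$ data, a compact index set, and a trace class upper bound on the curvature of the constraints, but no convexity. Conversely, if there is no such $C$, then the reduction fails for a convex program whose constraints are affine and have gradients in $U$. The criterion thus characterizes the class of programs associated with $U$. An individual program may behave better than its class.

Earlier results on finitely many multipliers are of a different kind. Mordukhovich and Nghia [12] obtain them by assuming that a cone of finite combinations of gradients is closed. Basu, Martin, and Ryan [1] study finitely supported duals when the number of variables is finite. The closest antecedent known to us is Tsirelson's work [17] on the projection of Gaussian white noise onto a convex compact set, which ties that projection to finite-dimensional volumes. There the objective function is quadratic and the perturbation lies outside the Hilbert space.

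We borrow two further ideas. The measures that witness our null sets are those used in differential privacy, where volume and packing arguments are familiar (Dwork et al. [5], Hardt and Talwar [7]). Our converse rests on a theorem of the alternative in the spirit of Strang's continuous max-flow theorem [15]. We prove it with an elliptic equation of the type used by Caselles and Chambolle [2] and with Korevaar's convexity argument [10].

Section 2 establishes the criterion. Section 3 gives conditions under which the hypotheses can be checked. Section 4 treats Sobolev spaces, and shows that the space used in the density estimation example of [16] lies exactly on the boundary.

## 2 Main Theorem

Let $X$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For $v\in X$, problem (NLP$_v$) is
$$\text{minimize } f(x)-\langle v,x\rangle\quad\text{subject to } g_\alpha(x)\ge0\quad\forall\,\alpha\in I .$$
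We assume throughout that $I$ is a compact metric space, that $f,g_\alpha\in C^1(X)$, and that $(\alpha,x)\mapsto(g_\alpha(x),\nabla g_\alpha(x))$ is continuous. An equality constraint is written as two inequalities.

Let $\Omega$ denote the feasible set. For $x\in\Omega$, put
$$I_0(x)=\{\alpha: g_\alpha(x)=0\},\qquad K(x)=\{\nabla g_\alpha(x):\alpha\in I_0(x)\}.$$
A *multiplier* at $x$ is a finite positive measure $u$ on $I_0(x)$ such that
$$\nabla f(x)-v=\int\nabla g_\alpha(x)\,u(d\alpha).\tag{1}$$
The existence of $u$ is the generalized first-order condition of [16].

The integrals in (1) with $u(I)\le1$ form a compact convex set $D(x)$, the closed convex hull of $K(x)\cup\{0\}$. Let $C(x)=\bigcup_{r>0}rD(x)$. We call $x$ *essentially finite* if $K(x)$ spans a finite-dimensional space and $\nabla f(x)-v$ lies in the relative interior of $C(x)$. In that case Carathéodory's theorem supplies a finitely supported multiplier. Moreover, any prescribed binding constraint can be given positive weight.

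**Definition 2.1** *A subset of $X$ is* shy *if it lies in a Borel set all of whose translates are null for one Borel probability measure. A statement holds for* almost every *$v$ if it fails only on a shy set.*

In what follows, $U\subset X$ is compact, convex, and symmetric about the origin.

**Definition 2.2** *The program is* of type $U$ *if there is a positive semidefinite trace class operator $T$ with the following property. Every point of $X$ has a neighborhood $V$ and a constant $\Lambda$ such that, for $\alpha\in I$ and $x,x'\in V$,*

*H1:* $\ \nabla g_\alpha(x)\in\Lambda U$;

*H2:* $\ g_\alpha(x')\le g_\alpha(x)+\langle\nabla g_\alpha(x),x'-x\rangle+\Lambda\langle T(x'-x),x'-x\rangle$.

Assumption H2 is automatic for affine or concave constraints.

**Definition 2.3** *The set $U$ satisfies the* volume condition *if there is a constant $C$ such that every finite-dimensional subspace $E$ of $\operatorname{span}U$ contains, in its unit ball, a convex body $L$ with*
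$$\operatorname{vol}_E\big(L+(U\cap E)\big)\le C\operatorname{vol}_E(L).$$
*A Borel probability measure $\gamma$ is* flat along $U$, *with constant $c$, if*
$$\gamma(B)\le e^{ct}\gamma(B+w)\quad\text{for all Borel } B,\ t>0,\ w\in tU .$$

Translation preserves flatness. If $\gamma_i$ is flat along $U_i$ for $i=1,2$, then $\gamma_1*\gamma_2$ is flat along $U_1+U_2$. We say that $U$ *admits a flat measure* if some measure is flat along it.

**Lemma 2.1**

*(i) Let $\sum|e_j|^2<\infty$, and let the $\zeta_j$ be independent with density $\frac12e^{-|t|}$. Then the law of $\sum\zeta_je_j$ is flat along $\{\sum a_je_j:\sum|a_j|\le1\}$.*

*(ii) Let $H$ be a closed subspace of finite codimension. If $U\cap H$ admits a flat measure, then so does $U$.*

*(iii) If $U$ satisfies the volume condition, then it admits a flat measure with finite second moment.*

**Proof:** (i) The series converges almost surely. Shifting $(\zeta_j)$ by $(a_j)$ changes the probability of a cylinder set by a factor of at most $\exp\sum|a_j|$. The monotone class theorem extends this bound to all Borel sets.

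(ii) Let $N$ be a complement of $H\cap\operatorname{span}U$ in $\operatorname{span}U$. The projection onto $N$ factors through $X/H$, so it is bounded on $U$. Hence $U$ lies in a multiple of $(U\cap H)+B_N$, where $B_N$ is the unit ball of $N$. Convolve the given measure with the density on $N$ proportional to $e^{-|z|}$.

(iii) Let $E_n$ be spanned by the first $n$ terms of a dense sequence $(w_i)$ in $U$. Put $U_n=U\cap E_n$, and let $L_n$ be given by the volume condition. By the Brunn–Minkowski inequality [13], $\log\operatorname{vol}(L_n+tU_n)$ is concave in $t$. Therefore
$$\operatorname{vol}(L_n+tU_n)\le C^{1+t}\operatorname{vol}(L_n)\qquad(t\ge0).$$

Let $\delta_n(z)=\min\{t\ge0:z\in L_n+tU_n\}$ and $c=1+\log C$. Let $\gamma_n$ have density proportional to $e^{-c\delta_n}$ on $E_n$. Then $\gamma_n$ is flat along $U_n$ with constant $c$, and $\gamma_n\{j<\delta_n\le j+1\}\le C^2e^{-j}$. Since $|z|\le1+\delta_n(z)\max_{w\in U}|w|$, the second moments of the $\gamma_n$ are bounded.

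In orthonormal coordinates, a subsequence converges weakly on $\mathbb R^{\mathbb N}$ to a measure $\gamma$. By Fatou's lemma, $\gamma$ is a measure on $X$ with finite second moment. Let $\chi\ge0$ be bounded and continuous and depend on finitely many coordinates. The inequality
$$\int\chi(\xi+w)\,\gamma(d\xi)\le e^{ct}\int\chi\,d\gamma$$
holds for $w=tw_i$ by passage to the limit, and then for all $w\in tU$ by continuity. The monotone class theorem completes the proof. □

We now show that a flat measure forces finiteness. The idea is that increasing the multipliers moves $v$ without moving the solution. If there are infinitely many independent ways to do this, then the set of such $v$ has too many nearly disjoint copies to carry positive measure.

**Proposition 2.1** *Suppose that $U$ admits a flat measure and that the program is of type $U$. Then, for almost every $v$, every local solution of (NLP$_v$) that admits a multiplier is essentially finite.*

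**Proof:** Enlarging $T$, we may assume that it has an orthonormal eigenbasis $(\phi_j)$ with eigenvalues $\theta_j>0$. Put $e_j=\sqrt{\theta_j}\,\phi_j$, and let $U'$ be the set in Lemma 2.1(i). By the Cauchy–Schwarz inequality,
$$Tx\in(\operatorname{tr}T)^{1/2}|x|\,U'.$$
Convolve a flat measure for $U$ with the law of $\sum\zeta_je_j$, and let $\gamma$ be any translate of the result. Then $\gamma$ is flat along $U+U'$. We will cover the exceptional set by a Borel set that does not depend on the translate and is $\gamma$-null.

*Step 1: reduction to a compact set.* Consider the closed balls with rational radii and centers in a countable dense set, on which $f$ is bounded and H1 and H2 hold. Every local solution minimizes the objective function over $\Omega\cap V$ for one of these balls. We may therefore fix $V$, with $\Omega\cap V\ne\emptyset$.

The function
$$\Psi(v)=\sup_{x\in\Omega\cap V}\big(\langle v,x\rangle-f(x)\big)$$
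is convex and Lipschitz. Let $G$ be the Borel set on which it has partial derivatives along all of the $e_j$. Fubini's theorem gives $\gamma(G)=1$. For $v\in G$, the subdifferential $\partial\Psi(v)$ is a single point $x(v)$, a Borel function of $v$. Any minimizer over $\Omega\cap V$ belongs to $\partial\Psi(v)$, and so equals $x(v)$.

Let $S$ consist of those $v\in G$ for which $x(v)$ is such a minimizer, admits a multiplier, and is not essentially finite. The following observations show that $S$ is Borel.

- The relation $y\in rD(x)$ is closed in $\Omega\times X$.
- The rank of $K(x)$ is a Borel function, as one sees from Gram determinants.
- In finite rank, a point $y\in C(x)$ is relatively interior if and only if $y-k^{-1}K(x)\subset kD(x)$ for some positive integer $k$. The failure of this inclusion is an $F_\sigma$ condition, because $I$ is compact.

Suppose that $\gamma(S)>0$. By Lusin's theorem there are $r>0$ and a compact $A\subset S$, with $\gamma(A)>0$, on which $x(\cdot)$ is continuous and
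$$\nabla f(x(v))-v\in rD(x(v)).$$
Let $Z=x(A)$. For $z\in Z$, let $A_z=\{v\in A:x(v)=z\}$. This is a compact subset of $\nabla f(z)-rD(z)$.

*Step 2: the fibers are thin.* Fix $\delta>0$. We claim that for each $z\in Z$ there is a probability measure $\pi_z$ on $2rD(z)$ such that
$$\pi_z(A_z+a)\le\delta\qquad\forall\,a\in X.$$

If $K(z)$ has finite rank, then $\nabla f(z)-A_z$ lies in the relative boundary of $C(z)$. Normalized Lebesgue measure on $2rD(z)$, taken in its span, vanishes on every translate of $A_z$.

If $K(z)$ has infinite rank, choose $m$ with $2^{1-m}\le\delta$. Let $E$ be spanned by $m$ independent elements of $K(z)$. The supremum $\mu$ of the $m$-dimensional volumes of the sections of $rD(z)$ parallel to $E$ is positive and finite. Choose such a section $\Sigma$ of volume at least $\mu/2$, and let $\pi_z$ be uniform on $2\Sigma$. Every section of $A_z$ parallel to $E$ has volume at most $\mu$, while $2\Sigma$ has volume at least $2^{m-1}\mu$. This proves the claim.

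It follows that some closed $\epsilon(z)$-neighborhood $A_z^+$ of $A_z$, with $\epsilon(z)>0$, satisfies
$$\pi_z(A_z^++a)\le2\delta\qquad\forall\,a\in X.\tag{2}$$
Indeed, otherwise there would be offending translations $a_n$ for radii tending to zero. They approach the compact set $2rD(z)-A_z$, and any limit point $a$ satisfies $\pi_z(A_z+a)\ge2\delta$.

*Step 3: a monotone family of shifts.* Put $\theta=4r\Lambda+1$ and
$$M(z)=\theta Tz-2rD(z).$$
By H1, these sets lie in one multiple of $U+U'$. Hence there is a constant $C_0$, independent of $z$ and $\delta$, such that $\gamma(B)\le C_0\gamma(B+w)$ for all Borel $B$ and all $w\in M(z)$.

Let $z\ne z'$ belong to $Z$, and put $q=\langle T(z'-z),z'-z\rangle>0$. Since $z'$ is feasible, H2 gives $\langle n,z'-z\rangle\ge-2r\Lambda q$ for $n\in2rD(z)$. Consequently,
$$\langle w-w',z-z'\rangle\ge(\theta-4r\Lambda)q>0\qquad\forall\,w\in M(z),\ w'\in M(z').\tag{3}$$

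*Step 4: packing.* By compactness, each $z\in Z$ has a radius $\rho(z)>0$ such that $v\in A$ and $|x(v)-z|<\rho(z)$ imply $v\in A_z^+$. Put
$$Z_k=\{z:\rho(z)\ge1/k\},\qquad A^k=\{v\in A:x(v)\in\overline{Z_k}\}.$$
The compact sets $A^k$ increase to $A$. Fix $k$ with $Z_k\ne\emptyset$, and let $N\subset Z_k$ be a finite net. For $z\in N$, define
$$B_z=\{v\in A^k: z\text{ minimizes } f-\langle v,\cdot\rangle\text{ over } N\}.$$
These compact sets cover $A^k$.

If the net is fine enough, then $|x(v)-z|<1/k$ whenever $v\in B_z$. Otherwise, passing to a limit along finer and finer nets would produce, for some $v\in A^k$, a minimizer different from $x(v)$. Thus we may assume that $B_z\subset A_z^+$.

If $v\in B_z$ and $v'\in B_{z'}$, then $\langle v-v',z-z'\rangle\ge0$. By (3), the sets $B_z+M(z)$, $z\in N$, are pairwise disjoint. Fubini's theorem and (2) give
$$\gamma(B_z)\le C_0\int\gamma(B_z+\theta Tz-n)\,\pi_z(dn)\le2C_0\delta\,\gamma\big(B_z+M(z)\big).$$
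Summing over $N$ yields $\gamma(A^k)\le2C_0\delta$. Letting $k\to\infty$ and then $\delta\to0$ gives $\gamma(A)=0$, a contradiction. □

We turn to the converse. The obstruction to flatness is a vector field with values in $U$ and large divergence.

**Lemma 2.2** *Let $\gamma$ be flat along $U$ with constant $c$. Let $P$ be the orthogonal projection onto a finite-dimensional subspace $E\subset\operatorname{span}U$. If $y:E\to U\cap E$ is $C^1$ and $\operatorname{div}y\ge0$, then*
$$\int(\operatorname{div}y)(P\xi)\,\gamma(d\xi)\le c.$$

**Proof:** Let $p$ be the density obtained by convolving the image of $\gamma$ under $P$ with a Gaussian on $E$. Flatness gives $|\langle\nabla p,w\rangle|\le cp$ for $w\in U\cap E$. Since $y$ is bounded, integration by parts with a cutoff gives $\int p\operatorname{div}y\le c$. Let the Gaussian shrink to a point and apply Fatou's lemma. □

The next result plays the role of the Farkas lemma. It is essential that the vector field be built from two *convex* functions, for these will become an objective function and a system of constraints.

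**Lemma 2.3** *Let $Q$ be a symmetric convex body in a Euclidean space $E$, and let $M\ge1$. At least one of the following holds.*

*(i) Some convex body $L$ in the unit ball satisfies $\operatorname{vol}(L+Q)\le e^{2(M+3)^2}\operatorname{vol}(L)$.*

*(ii) There are smooth convex functions $h,\psi$ on $E$, with bounded Hessians, such that $y=\nabla h\circ\nabla\psi$ takes values in $2Q$ and $\operatorname{div}y\ge M$ on the unit ball.*

**Remark:** In (ii), $\operatorname{div}y$ is the trace of a product of two positive semidefinite matrices, so it is nonnegative everywhere.

**Proof:** Put $s=M+3$. Let $\sigma$ be the support function of $Q$, and let $Q$ contain the ball of radius $r>0$. Smooth $\sigma$ with a narrow even mollifier to obtain a convex function $h_0\ge\sigma$ with $\nabla h_0\in Q$ and $h_0(0)\le r/(4s)$. Put $h(x)=h_0(x)+r|x|^2/2$. Then $h$ is uniformly convex, its derivatives of each order at least two are bounded, and
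$$\nabla h(x)\in2Q\ \text{ if } |x|\le1,\qquad\langle\nabla h(x),x\rangle\ge\sigma(x)-\frac r{4s}.\tag{4}$$

Let $\rho(z)=(1+|z|^2)^{1/2}$, and consider the equation
$$\psi-\operatorname{div}\nabla h(\nabla\psi)=\rho\quad\text{on } E.\tag{5}$$
The function $\operatorname{div}\nabla h(\nabla\rho)$ lies between $0$ and some constant $b$. Hence $\rho$ is a subsolution and $\rho+b$ is a supersolution.

On a large ball, minimize $\int\big(h(\nabla\psi)+\frac12(\psi-\rho)^2\big)$ with boundary values $\rho$. By comparison, the minimizer satisfies $\rho\le\psi\le\rho+b$. Thus $\psi-\rho$ and the oscillation of $\psi$ on unit balls are uniformly bounded. The equation is uniformly elliptic. The interior De Giorgi–Nash estimate, applied to difference quotients, and the interior Schauder estimates [6, Chapters 6 and 8] therefore bound the derivatives of $\psi$ uniformly away from the boundary. Letting the ball grow, we obtain a smooth solution of (5) with $\rho\le\psi\le\rho+b$ and with bounded first and second derivatives.

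We claim that $\psi$ is convex. The function
$$\Theta(z,z')=2\psi(m)-\psi(z)-\psi(z'),\qquad m=\tfrac12(z+z'),$$
is bounded above. For $\epsilon>0$, let $(z,z')$ maximize $\Theta-\epsilon\rho(z)-\epsilon\rho(z')$. The gradients of $\psi$ at $z,z',m$ then differ by $O(\epsilon)$. Varying $z$ and $z'$ together gives
$$2\nabla^2\psi(m)-\nabla^2\psi(z)-\nabla^2\psi(z')\preceq2\epsilon\,\mathrm{Id}.$$
Write (5) as $\psi=\rho+\operatorname{tr}\big(\nabla^2h(\nabla\psi)\nabla^2\psi\big)$ at these three points. Since $\rho$ is convex and $\nabla^2\psi$ and $\nabla^3h$ are bounded, we obtain $\Theta(z,z')\le O(\epsilon)$. Letting $\epsilon\to0$ shows that $\Theta\le0$ everywhere, which proves the claim.

Convexity and $\psi\le\rho+b$ imply $|\nabla\psi|\le1$. Hence $y=\nabla h\circ\nabla\psi$ takes values in $2Q$, and $\operatorname{div}y=\psi-\rho$. If $\psi-\rho\ge M$ on the unit ball, then (ii) holds.

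Otherwise $\min\psi<s-1$. The set $L=\{\psi\le s\}$ is then a smooth convex body in the ball of radius $s$. By convexity, $|\nabla\psi|\ge1/(2s)$ on $\partial L$. If $\nu$ is the outer unit normal, then (4) gives
$$\langle y,\nu\rangle\ge\sigma(\nu)-r/2\ge\sigma(\nu)/2.$$
The first variation formula for volume [13] and the divergence theorem now give
$$\frac{d}{dt}\operatorname{vol}(L+tQ)\Big|_{t=0^+}=\int_{\partial L}\sigma(\nu)\le2\int_L(\psi-\rho)\le2s\operatorname{vol}(L).$$
Since $\log\operatorname{vol}(L+tQ)$ is concave, $\operatorname{vol}(L+sQ)\le e^{2s^2}\operatorname{vol}(L)$. Thus $L/s$ satisfies (i). □

Next we convert alternative (ii) into a finite program whose multipliers vary continuously with substantial probability.

**Lemma 2.4** *Let $H$ be an infinite-dimensional closed subspace such that $U\cap H$ violates the volume condition. Let $0<R\le1/4$ and $\delta>0$. Then there exist*

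- *a finite-dimensional subspace $E\subset H$, and a unit vector $e\in H$ orthogonal to $E$;*
- *a convex $C^1$ function $F$ on $X'=E\oplus\mathbb Re$ with $\frac12|x|^2\le F(x)\le|x|^2$;*
- *finitely many affine functions $a_i(x)=b_i+\langle y_i,x\rangle$ with $y_i\in\delta U\cap E$ and $|b_i|\le\delta$;*
- *a random vector $w\in X'$ with $|w|\le6R$;*

*with the following property. Put $a=\max_ia_i$. For $\tau\in[1,3]$ and $v\in X'$, the conditions*
$$\nabla F(x)=v-\tau Y,\qquad Y\in\partial a(x)\tag{6}$$
*have a solution, and they determine $Y=Y(\tau,v)$ uniquely and continuously. If $\xi\in X'$ and $|\xi|\le R$, then the atoms of the distribution of $Y(\tau,\xi+w)$ have total mass at most $1/2$.*

**Proof:** Choose $\kappa>0$ so that $3\kappa\le\delta$ and $3\kappa\max_{z\in U}|z|\le R/3$. Choose $M$ with $\kappa(M-1)\ge3$. Since the volume condition fails, alternative (ii) of Lemma 2.3 holds for $Q=U\cap E$, for some finite-dimensional $E\subset\operatorname{span}(U\cap H)$. For small $\eta,\epsilon>0$, put
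$$\varphi(z)=\epsilon\big[\psi(z)-\psi(0)-\langle\nabla\psi(0),z\rangle+\tfrac\eta2|z|^2\big],\qquad\bar h(x)=\epsilon\kappa\,h\big(\nabla\psi(0)+x/\epsilon\big).$$
Then
$$\bar y(z):=\nabla\bar h(\nabla\varphi(z))=\kappa\nabla h(\nabla\psi(z)+\eta z).$$
Fix $\eta$ so small that $\bar y\in3\kappa Q$ and $\operatorname{div}\bar y\ge3$ on the closed unit ball $B$ of $E$. Then fix $\epsilon$ so small that $0\le\varphi(z)\le|z|^2/2$ everywhere, and that the tangent planes of $\bar h$ at points of $\nabla\varphi(B)$ have constant terms of modulus at most $\delta$. The Hessian of $\varphi$ is positive definite.

Let the $a_i$ be the tangent planes of $\bar h$ at the points $\nabla\varphi(z_i)$, where $(z_i)$ is a finite net in $B$. We regard them as functions on $X$ that depend only on the component in $E$. Their slopes are $y_i=\bar y(z_i)$, so $|y_i|\le R/3$. Because $\bar h$ is convex with bounded Hessian, $|\nabla\bar h(x)-y_i|^2$ is at most a constant times $\bar h(x)-a_i(x)$ for $x\in E$. It follows that, as the net is refined,
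$$\sup\big\{|Y-\bar y(z)|:z\in B,\ Y\in\partial a(\nabla\varphi(z))\big\}\to0.\tag{7}$$

Choose any unit vector $e\in H$ orthogonal to $E$, and define
$$\Phi(z+te)=\max\big\{\tfrac12t^2+\varphi(z),\ \tfrac14(t^2+|z|^2)\big\}.$$
This function is strictly convex and lies between $\frac14|\cdot|^2$ and $\frac12|\cdot|^2$. Its convex conjugate $F$ is therefore $C^1$ and satisfies the stated bounds.

Conditions (6) characterize the minimizers of $F+\tau a-\langle v,\cdot\rangle$, which exist. The first condition says that $x\in\partial\Phi(v-\tau Y)$. Since $\partial\Phi$ is strictly monotone and $\partial a$ is monotone, $Y$ is unique. Continuity follows from uniqueness and compactness.

Let $w=5Re+w'$, where $w'$ has a continuous density on $E$ supported in the ball of radius $R$. Let $v=\xi+w$, and let $v_E$ be its component in $E$. The $e$-coordinate of $v$ is at least $4R$, while $z=v_E-\tau Y$ satisfies $|z|\le3R<1$. Near $v-\tau Y$, the first expression in the definition of $\Phi$ is therefore the larger one. Hence the component of $x$ in $E$ is $\nabla\varphi(z)$, and
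$$v_E=z+\tau Y,\qquad Y\in\partial a(\nabla\varphi(z)),\qquad z\in B.$$

The set $\mathcal N$ of those $z$ for which $a$ is not differentiable at $\nabla\varphi(z)$ is Lebesgue null. For each fixed $y$, the event $\{Y=y,\ z\in\mathcal N\}$ forces $v_E\in\mathcal N+\tau y$, and so has probability zero. The total mass of the atoms of $Y$ is thus at most the probability that $z\notin\mathcal N$.

Let $p$ be the density of $v_E$. Off $\mathcal N$, the map $z\mapsto z+\tau\nabla a(\nabla\varphi(z))$ is a piecewise translation. Therefore, by (7),
$$\Pr(z\notin\mathcal N)\le\int_Bp\big(z+\tau\nabla a(\nabla\varphi(z))\big)\,dz=\int_Bp\big(z+\tau\bar y(z)\big)\,dz+o(1).$$
The error is uniform in $\tau$ and $\xi$, because $p$ is a translate of one uniformly continuous function.

The map $z\mapsto z+\tau\bar y(z)$ is injective, since $\nabla\varphi$ is strictly monotone and $\nabla\bar h$ is monotone. The eigenvalues of the derivative of $\bar y$ are nonnegative, so the Jacobian of the map is at least $1+\tau\operatorname{div}\bar y\ge4$ on $B$. The last integral is therefore at most $1/4$. A sufficiently fine net completes the proof. □

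**Proposition 2.2** *Suppose that $U$ admits no flat measure. Then there is a program with a convex $C^1$ objective function and affine constraints, whose gradients lie in $U$, with the following properties.*

*(i) The closed convex hull of the constraint gradients does not contain the origin.*

*(ii) For a set of $v$ that is not shy, (NLP$_v$) has a global solution that admits a multiplier but admits no finitely supported multiplier.*

**Proof:** The span of $U$ must be infinite-dimensional. Choose a unit vector $e_0$ in it. We construct mutually orthogonal blocks $X_k=E_k\oplus\mathbb Re_k$ inductively. Let $H_k$ be the orthogonal complement of $e_0,X_1,\dots,X_{k-1}$. By Lemma 2.1(ii) and (iii), $U\cap H_k$ violates the volume condition. Apply Lemma 2.4 with
$$R_k=\frac1{4\sqrt k},\qquad\delta_k=2^{-k},$$
to obtain $X_k$, $F_k$, $w_k$, and affine functions $a_{k,i}$ with slopes $y_{k,i}$, indexed by a finite set $I_k$.

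Write $x_k$ for the component of $x$ in $X_k$, and $x_\infty$ for its component orthogonal to $e_0$ and all of the blocks. Define $I=\prod I_k$ and
$$f(x)=\sum_kF_k(x_k)+\tfrac12|x_\infty|^2,\qquad g_\alpha(x)=\langle e_0,x\rangle-\sum_ka_{k,\alpha_k}(x).$$
Convexity and $0\le F_k\le|\cdot|^2$ give $|\nabla F_k(x_k)|\le4|x_k|$. Hence $\sum\nabla F_k(x_k)$ converges in $X$ and is continuous in $x$, and $f\in C^1(X)$.

The series defining the constraints and their gradients converge uniformly in $\alpha$. The gradients lie in a fixed multiple of $U$, and a common rescaling of the constraints, which we suppress, places them in $U$. Since $\langle\nabla g_\alpha,e_0\rangle=1$, property (i) holds.

Suppose that $\tau:=-\langle v,e_0\rangle\in[1,3]$. Solve (6) in each block, with data $(\tau,v_k)$, to obtain $x_k$ and $Y_k$. Then
$$\tfrac12|x_k|^2\le F_k(x_k)\le\langle\nabla F_k(x_k),x_k\rangle,$$
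so $|x_k|\le2|v_k-\tau Y_k|$, which is square summable. Complete the definition of $x$ by setting $x_\infty=v_\infty$ and $\langle e_0,x\rangle=\sum_k\max_ia_{k,i}(x_k)$.

The point $x$ is feasible. Each $Y_k$ is an average of the slopes of those $a_{k,i}$ that are maximal at $x_k$. The product of the corresponding probability vectors, multiplied by $\tau$, is a multiplier. By convexity, $x$ is a global solution. Furthermore, by orthogonality, every multiplier $u$ at $x$ satisfies
$$\int y_{k,\alpha_k}\,u(d\alpha)=\tau Y_k\qquad\forall\,k.\tag{8}$$

Suppose that the set in (ii) were shy, with witnessing measure $\gamma$ and Borel superset $S$. Restricting and translating $\gamma$, we may assume that it is carried by the unit ball. Then $\sum_k\int|\xi_k|^2\,\gamma(d\xi)\le1$. Since $R_k\to0$ and $\sum R_k^2=\infty$, there is an infinite set $J$ such that
$$\sum_{k\in J}R_k^2<\infty,\qquad\sum_{k\in J}R_k^{-2}\int|\xi_k|^2\,\gamma(d\xi)<\infty.$$
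For $\gamma$-almost every $\xi$, we thus have $|\xi_k|\le R_k$ for all but finitely many $k\in J$. Fix such a $\xi$ in the unit ball. Take the $w_k$ independent, and put
$$w=-2e_0+\sum_{k\in J}w_k,\qquad v=\xi+w.$$
Then $\tau\in[1,3]$ is not random, and the $Y_k$, $k\in J$, are independent. By Lemma 2.4 and the Borel–Cantelli lemma, almost surely infinitely many of them avoid the atoms of their distributions.

Suppose that a multiplier is supported on $N$ points. Select $N+1$ indices $k$ for which $Y_k$ avoids the atoms. By (8), the vector $(Y_k)$ over these indices lies in a subspace of $\prod E_k$ spanned by $N$ vectors of the form $(y_{k,i_k})$. Altogether there are only countably many such subspaces, and they are not random.

On a subspace of dimension at most $N$ in a product of $N+1$ factors, some component is determined by the preceding ones. (If this is the first component, then it vanishes.) By independence, the probability that this component takes its determined value while avoiding the atoms is zero.

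Hence, almost surely, no finitely supported multiplier exists, and $\xi+w\in S$. By Fubini's theorem, $\gamma(S-w)=1$ for some $w$, a contradiction. □

We can now state our main result.

**Theorem 2.1** *Let $U$ be a compact symmetric convex subset of a real separable Hilbert space. Under the standing assumptions of this section, the following are equivalent.*

*(i) $U$ satisfies the volume condition.*

*(ii) $U$ admits a flat measure.*

*(iii) For every program of type $U$ and almost every $v$, every local solution of (NLP$_v$) that admits a multiplier is essentially finite.*

*(iv) For every program with a convex objective function and affine constraints whose gradients lie in $U$, and for almost every $v$, every solution of (NLP$_v$) that admits a multiplier admits a finitely supported one.*

**Proof:** Lemma 2.1(iii) shows that (i) implies (ii).

Assume (ii), and translate the flat measure so that the unit ball has measure $\beta>0$. Let $E\subset\operatorname{span}U$ be finite-dimensional. If alternative (ii) of Lemma 2.3 holds for $Q=U\cap E$, then Lemma 2.2, applied to $y/2$, gives $M\beta\le2c$. For any fixed $M>\max(1,2c/\beta)$, alternative (i) therefore holds in every $E$. This proves (i).

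Proposition 2.1 shows that (ii) implies (iii). Carathéodory's theorem shows that (iii) implies (iv). Proposition 2.2 shows that (iv) implies (ii). □

## 3 Discussion of Hypotheses

Theorem 2.1 concerns local solutions that admit a multiplier. For completeness, we first recall that the geometric condition used in [16] guarantees one.

**Lemma 3.1** *If $x$ is a local solution and the closed convex hull of $K(x)$ does not contain the origin, then $x$ admits a multiplier.*

**Proof:** If $K(x)$ is empty, then $x$ is an interior point and the result is immediate. Otherwise, the hypothesis and the compactness of $K(x)$ imply that $C(x)$ is closed [16, Lemma 3.3].

If $\nabla f(x)-v\notin C(x)$, then some $z$ has nonnegative inner product with every element of $K(x)$ and negative inner product with $\nabla f(x)-v$. Add to $z$ a small positive multiple of the element of least norm in the closed convex hull of $K(x)$. This makes the first inequalities strict and preserves the second. By the compactness of $I$, the point $x+tz$ is feasible for small $t>0$. It has a smaller objective value, a contradiction. □

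We next consider the volume condition. By Theorem 2.1, it passes to subsets and multiples, and it is invariant under linear isomorphisms of $X$. Two tests decide it in many cases.

**Lemma 3.2**

*(i) If $U$ lies in the closed absolutely convex hull of a sequence $(e_j)$ with $\sum|e_j|^2<\infty$, then $U$ satisfies the volume condition.*

*(ii) Let $(\phi_j)$ be orthonormal and let $c_j>0$. Suppose that $U$ contains every finite sum $\sum a_j\phi_j$ with $|a_j|\le c_j$. If $U$ satisfies the volume condition, then $\sum c_j^{2/3}<\infty$.*

**Proof:** Part (i) follows from Lemma 2.1(i) and Theorem 2.1.

For (ii), take a flat measure $\gamma$ with finite second moment. Put $\sigma_j^2=c_j^2+\int\langle\xi,\phi_j\rangle^2\,\gamma(d\xi)$, so that $\sum\sigma_j^2<\infty$. Apply Lemma 2.2 to
$$y(z)=\sum_{j\le n}c_j\tanh\big(\langle z,\phi_j\rangle/\sigma_j\big)\,\phi_j .$$
By Chebyshev's inequality, $|\langle\xi,\phi_j\rangle|\le2\sigma_j$ with probability at least $3/4$. Hence $\sum_{j\le n}c_j/\sigma_j$ is bounded independently of $n$. Hölder's inequality gives
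$$\sum c_j^{2/3}\le\Big(\sum c_j/\sigma_j\Big)^{2/3}\Big(\sum\sigma_j^2\Big)^{1/3}<\infty.\qquad\square$$

**Proposition 3.1** *Let $U$ be the image of the unit ball under a compact positive semidefinite operator $S$. Then $U$ satisfies the volume condition if and only if $\operatorname{tr}S<\infty$.*

**Proof:** Let $s_j$ and $\phi_j$ be the positive eigenvalues of $S$ and their eigenvectors. If $\sum s_j<\infty$, then Lemma 3.2(i) applies with $e_j=(\operatorname{tr}S)^{1/2}s_j^{1/2}\phi_j$.

Conversely, Lemma 3.2(ii) applies with $c_j=s_jt_j$ whenever $t_j>0$ and $\sum t_j^2\le1$. It follows that $(s_j^{2/3})$ is summable against every sequence in $\ell^3$. It therefore belongs to $\ell^{3/2}$, which says that $\sum s_j<\infty$. □

## 4 An Example

Let $X=H^s([0,1]^d)$ with $s>d/2$, so that $X$ embeds compactly in the continuous functions. Let $U$ consist of the Riesz representers of the functionals $x\mapsto\int x\,d\nu$, where $\nu$ is a signed measure of total variation at most one. The support function of $U$ is $\|x\|_\infty$. Thus $U$ describes pointwise bounds, moment constraints, and all other linear constraints that are bounded in the supremum norm.

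**Proposition 4.1** *This set $U$ satisfies the volume condition if and only if $s>d$.*

**Proof:** We use compactly supported orthonormal wavelets $\psi_{lk}$ of regularity greater than $s$, with the scaling functions included at level $l=0$. The norm of $H^s(\mathbb R^d)$ is equivalent to $(\sum4^{ls}x_{lk}^2)^{1/2}$, where the $x_{lk}$ are the wavelet coefficients [11].

Suppose that $s>d$, and let $0<\epsilon<s-d$. Fix a bounded extension operator from $X$ to $H^s(\mathbb R^d)$. At level $l$, the supports of $O(2^{ld})$ wavelets meet the cube. For these wavelets, let $e_{lk}\in X$ represent $2^{l(d/2+\epsilon)}$ times the corresponding coefficient of the extension. Then
$$\|x\|_\infty\le C\sup_{l,k}|\langle e_{lk},x\rangle|,\qquad\sum|e_{lk}|^2\le C\sum_l4^{l(d+\epsilon-s)}<\infty.\tag{9}$$
The first inequality places $U$ in a multiple of the closed absolutely convex hull of the $e_{lk}$. Lemma 3.2(i) now applies.

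Suppose that $s\le d$. For all large $l$, the number of wavelets supported inside the cube is comparable to $2^{ld}$. For these wavelets, let $\phi_{lk}$ represent $x\mapsto2^{ls}\int x\psi_{lk}$. By the norm equivalence, the $\phi_{lk}$ form a Riesz sequence, so an isomorphism of $X$ makes them orthonormal. Put
$$c_{lk}=\kappa\,l^{-3/2}2^{-l(s+d/2)}.$$
Since $\|\psi_{lk}\|_{L^1}=O(2^{-ld/2})$, for small $\kappa$ the set $U$ contains every finite sum $\sum a_{lk}\phi_{lk}$ with $|a_{lk}|\le c_{lk}$. However, $\sum c_{lk}^{2/3}$ is comparable to
$$\sum_ll^{-1}2^{2l(d-s)/3}=\infty.$$
By Lemma 3.2(ii), the volume condition fails. □

When $s>d$, inequality (9) also shows that $\|x\|_\infty^2\le C^2\langle Tx,x\rangle$ for the trace class operator $T=\sum e_{lk}\otimes e_{lk}$. Consequently, nonlinear pointwise constraints $G(\alpha,x(\alpha))\ge0$ are of type $U$ whenever $G$ and its first two derivatives in the second variable are continuous.

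We conclude with the constraints of density estimation, which are those imposed in [16] on the problem of Watson and Leadbetter:
$$x(\alpha)\ge0\quad\forall\,\alpha\in[0,1]^d,\qquad\int x=1.$$
Every local solution admits a multiplier. To see this, apply Lemma 3.1 within the hyperplane $\int x=1$. The direction $1-x$ is tangent to that hyperplane and equals one at every zero of $x$, so the hypothesis of the lemma holds. Moreover, point evaluations at distinct points and the integral are linearly independent.

Theorem 2.1 therefore yields the following. *If $s>d$ and $f\in C^1(X)$, then for almost every $v$, every local solution $x$ has only finitely many zeros $\alpha_1,\dots,\alpha_m$, and there are unique numbers $u_i>0$ and $\lambda$ such that*
$$\langle\nabla f(x)-v,z\rangle=\sum_{i=1}^mu_iz(\alpha_i)+\lambda\int z\qquad\forall\,z\in X.$$

If $d/2<s\le d$, then Proposition 2.2 instead supplies a convex program with constraints $\int x\,d\nu_\alpha\ge b_\alpha$ for which multiplier measures of infinite support are unavoidable on a set of perturbations that is not shy. The space used in [16] has $s=d=1$. For constraints bounded in the supremum norm on an interval, it is the smoothest space in this Sobolev scale in which the measure-theoretic form of the necessity conditions cannot, for almost every perturbation, be replaced by the classical one.
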